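# A Short Proof of the Steady-State Performance of Graph Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The graph social learning algorithm of Shumovskaia, Kayaalp, Cemri, and Sayed estimates the combination matrix of a network from the beliefs that its agents make public. Their main theorem gives the convergence rate and the limiting mean-square deviation of this estimate. Its proof uses a law of large numbers, a study of the risk function, and an independence assumption known as the separation principle. This work gives a short, self-contained proof that needs none of the three. The centered beliefs are written as filtered white noise, and the error is shown to contract over blocks of iterations. The argument holds for every window length $M$, improves the bias term from $O(1/\delta^3M^2)$ to $O(1/\delta^2M^2)$, and also yields the companion guarantee for the log-likelihood estimate.

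**Index Terms**—Social learning, graph learning, inverse modeling, mean-square deviation, separation principle.

## I. Introduction and Related Work

In social learning, agents on a graph decide among hypotheses by combining private data with the opinions of their neighbors. The adaptive strategy of [2] discounts old information at a rate $\delta$, so that the agents can follow a changing environment. An observer who sees only the exchanged beliefs may wish to know how much the agents trust one another, and which of them are well informed.

The work [3] estimates the combination matrix $A_\star$ when the divergences between the likelihoods are known. The graph social learning (GSL) algorithm of [1] replaces this knowledge by an average over the last $M$ samples. The main result there, [1, Theorem 1], states that for a small step-size $\mu$ the mean-square deviation (MSD) of the estimate $A_i$ converges at a rate $\alpha$, with

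$$
\alpha=1-\mu\big(2\nu+O(\delta^3)\big)+O(\mu^2),\qquad
\limsup_{i\to\infty}\mathbb E\|A_\star-A_i\|_{\rm F}^2\le O(\mu)+O(1/\delta^3M^2). \tag{1}
$$

Here $\nu$ is the strong convexity constant defined in (11).

The proof in [1], the only one we know of, has three stages. It first establishes a law of large numbers for the dependent log-belief ratios. It then conditions on a high-probability event to obtain strong convexity for $M\gg\delta^{-4}$, and computes the bias of the risk minimizer. Finally, it expands the MSD into six terms and bounds them with the help of the separation principle. This principle treats the estimate as conditionally independent of the recent beliefs. It is customary, but it is an idealization, because the estimate is computed from those beliefs.

We replace the first two stages by elementary bounds on the coefficients of one linear filter. We replace the third by a single contraction inequality over a block of iterations. The error at the start of a block is a function of the past, so it can be taken out of a conditional expectation without any assumption.

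Freezing the iterate over a block is a classical device for adaptive filters with dependent data [4], [5], and (14) below is a conditional excitation property of the kind used in [5]. The closest recent arguments are those of [6] and [7]. In particular, (24) is a mean-square analogue of [6, Lemma 1]. The bounds in these two works involve mixing constants, which here depend on $M$, and they are centered at the equilibrium of the mean recursion rather than at $A_\star$. Our contribution is Lemma 2, whose constant is free of both $M$ and $\delta$, together with the short route from it to (1). The algorithm and its error recursion are due to [1]. No result from these references is used in the proofs.

Sections II and III recall the model and the algorithm. Section IV states the results, and the appendices prove them. The complete proof of (1) consists of Appendices A–C.

## II. Social Learning Model

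Consider $N$ agents, a finite set of hypotheses $\Theta$, and a left-stochastic matrix $A_\star=[a_{\ell k}]$. At time $i$, agent $k$ receives an observation $\zeta_{k,i}$ with likelihood model $L_k(\cdot\mid\theta)$. The observations are i.i.d. over time. For $\delta\in(0,1)$, the public beliefs evolve as

$$
\psi_{k,i}(\theta)\propto L_k^\delta(\zeta_{k,i}\mid\theta)\prod_\ell\psi_{\ell,i-1}^{(1-\delta)a_{\ell k}}(\theta). \tag{2}
$$

Fix $\theta_0\in\Theta$. Let $\Lambda_i$ and $\mathcal L_i$ be the $N\times(|\Theta|-1)$ matrices with entries $\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta_j)}$ and $\log\frac{L_k(\zeta_{k,i}\mid\theta_0)}{L_k(\zeta_{k,i}\mid\theta_j)}$, respectively. Taking logarithms in (2) gives

$$
\Lambda_i=(1-\delta)A_\star^{\mathsf T}\Lambda_{i-1}+\delta\mathcal L_i. \tag{3}
$$

Write $\mathcal L_\star\triangleq\mathbb E\mathcal L_i$ and $\xi_i\triangleq\mathcal L_i-\mathcal L_\star$. We keep the first two assumptions of [1].

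**Assumption 1 (Bounded likelihoods).** *Every entry of $\mathcal L_i$ is at most $b$ in absolute value.*

**Assumption 2 (Positive-definite covariance).** *For some $\tau>0$, we have $\mathcal R\triangleq\mathbb E\,\xi_i\xi_i^{\mathsf T}\succeq\tau I$.*

As in [1, Sec. III-A], the beliefs are observed in steady state. Thus time runs over all integers, and

$$
\Lambda_i=\sum_{t\ge0}W_t\mathcal L_{i-t},\qquad W_t\triangleq\delta(1-\delta)^t(A_\star^t)^{\mathsf T}. \tag{4}
$$

Throughout, $\|\cdot\|$ is the Frobenius norm, $\langle X,Y\rangle\triangleq\operatorname{Tr}(X^{\mathsf T}Y)$, and $\|X\|_{L^2}\triangleq(\mathbb E\|X\|^2)^{1/2}$. The symbol $\mathbb E_n$ denotes expectation given the observations up to and including time $n$. We set

$$
\beta\triangleq\max\{1,\,2b\sqrt{N|\Theta|}\},\qquad K\triangleq6N\beta^2,\qquad\sigma\triangleq\delta(1-\delta), \tag{5}
$$

so that $\|\mathcal L_i\|\le\beta$ and $\|\xi_i\|\le\beta$. The letter $c$ denotes constants that depend only on $K$ and $\tau$.

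## III. Inverse Learning From Public Beliefs

### A. The Algorithm

For any sequence $X_i$, let $\bar X_i\triangleq\frac1M\sum_{s=1}^MX_{i-s}$ be its average over the preceding window. The centered log-belief matrix is

$$
\Delta_i\triangleq\Lambda_i-\bar\Lambda_i. \tag{6}
$$

The GSL algorithm estimates $A_\star$ and $\mathcal L_\star$ by

$$
A_i=A_{i-1}+\mu(1-\delta)\Delta_{i-1}\big(\Lambda_i-(1-\delta)A_{i-1}^{\mathsf T}\Lambda_{i-1}-\delta\widehat{\mathcal L}_{i-1}\big)^{\mathsf T}, \tag{7}
$$

$$
\widehat{\mathcal L}_i=\frac1\delta\big(\bar\Lambda_{i+1}-(1-\delta)A_i^{\mathsf T}\bar\Lambda_i\big). \tag{8}
$$

We allow $A_0$ to be any square-integrable function of the observations up to time $0$. An arbitrary initialization of $\widehat{\mathcal L}$ is then covered by shifting time by one step.

### B. Error Recursion

By (8), the residual in (7) equals $\Delta_i-(1-\delta)A_{i-1}^{\mathsf T}\Delta_{i-1}$. By (3), we also have $\Delta_i=(1-\delta)A_\star^{\mathsf T}\Delta_{i-1}+\delta(\xi_i-\bar\xi_i)$. The error $\widetilde A_i\triangleq A_\star-A_i$ therefore satisfies

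$$
\widetilde A_i=\widetilde A_{i-1}-\mu\big(H_i\widetilde A_{i-1}+G_i\big), \tag{9}
$$

where

$$
H_i\triangleq(1-\delta)^2\Delta_{i-1}\Delta_{i-1}^{\mathsf T},\qquad G_i\triangleq\sigma\Delta_{i-1}(\xi_i-\bar\xi_i)^{\mathsf T}. \tag{10}
$$

The constant that appears in (1) is

$$
\nu\triangleq(1-\delta)^2\lambda_{\min}\big(\mathbb E\Delta_i\Delta_i^{\mathsf T}\big), \tag{11}
$$

which does not depend on $i$ in steady state.

## IV. Theoretical Results

We begin by showing that $\Delta_i$ is the output of a filter whose size is bounded uniformly in $M$ and $\delta$.

**Lemma 1 (Filter representation).** *There are deterministic matrices $C_t$, with $C_0=\delta I$, such that*

$$
\Delta_i=\sum_{t\ge0}C_t\xi_{i-t},\qquad\sum_{t\ge0}\|C_t\|\le2\sqrt N,\qquad\sum_{t\ge0}(t+1)\|C_t\|^2\le6N. \tag{12}
$$

*Proof.* See Appendix A. ∎

It follows that $\|\Delta_i\|\le2\sqrt N\beta$ and that $\mathbb E\Delta_i\Delta_i^{\mathsf T}=\sum_tC_t\mathcal RC_t^{\mathsf T}$. Keeping only the term $t=0$, as [1] does for large $M$, bounds this matrix below by $\tau\delta^2I$. Hence, for every $M\ge1$,

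$$
\|H_i\|\le K,\qquad\tau\sigma^2\le\nu\le K. \tag{13}
$$

The next lemma contains everything else that the main theorem needs from the data.

**Lemma 2 (Block sums).** *For every $n$ and every $T\ge1$, with sums taken over $n<i\le n+T$,*

$$
\mathbb E_n\sum H_i\succeq(T\nu-K)I, \tag{14}
$$

$$
\Big\|\mathbb E_n\sum G_i\Big\|_{L^2}\le K\sigma\,(1+T/M), \tag{15}
$$

$$
\Big\|\sum G_i\Big\|_{L^2}\le K\sigma\,(\sqrt T+T/M). \tag{16}
$$

*Proof.* See Appendix B. ∎

These three estimates govern, in order, the convergence rate, the bias, and the $O(\mu)$ fluctuation.

**Theorem 1 (Steady-state performance).** *Let Assumptions 1 and 2 hold, and let $M\ge1$, $0<\epsilon\le\nu$, and $0<\mu\le\big(\epsilon/(40K^2)\big)^3$. Then, for all $i\ge0$,*

$$
\mathbb E\|\widetilde A_i\|^2\le16\,\alpha^i\,\mathbb E\|\widetilde A_0\|^2+c\Big(\mu+\frac1{\epsilon M^2}\Big),\qquad\alpha\triangleq1-\mu(2\nu-\epsilon). \tag{17}
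$$

*Proof.* See Appendix C. ∎

To recover (1), take

$$
\epsilon=\tau\delta^3(1-\delta)^2, \tag{18}
$$

which is allowed by (13). Then $\alpha=1-\mu(2\nu+O(\delta^3))$, and the limiting MSD is $O(\mu)+O(1/\delta^3M^2)$. As in [1], orders of magnitude ignore powers of $1-\delta$. The choice $\epsilon=\tau\sigma^2$ sharpens the limit to $O(\mu)+O(1/\delta^2M^2)$. For either choice, the constants and the admissible step-sizes are independent of $M$. The tuning $M\asymp\mu^{-1/2}$ suggested in [1] therefore gives an MSD of order $\mu$.

The second theorem of [1] also holds without the separation principle.

**Theorem 2 (Steady-state log-likelihood learning).** *Under the conditions of Theorem 1, for all $i\ge M$,*

$$
\mathbb E\|\widehat{\mathcal L}_i-\mathcal L_\star\|^2\le\frac{\operatorname{Tr}\mathcal R}M+\frac c{\delta^2}\Big(\alpha^{i-M}\,\mathbb E\|\widetilde A_0\|^2+\mu+\frac1{\epsilon M^2}\Big). \tag{19}
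$$

*Proof.* See Appendix D. ∎

With (18), the limiting bound is $\operatorname{Tr}(\mathcal R)/M+O(\mu/\delta^2)+O(1/\delta^5M^2)$, as stated in [1, Theorem 2].

The results of [1] hold for sufficiently small $\mu$, with no threshold specified. The explicit threshold in Theorem 1 is conservative: under (18) it is of order $\delta^9$, whereas the separation principle permits step-sizes of order $\delta^2$. Nothing is lost for a reader who accepts that principle. Appendix E shows in a few lines that our estimates then give (1) over the larger range as well.

## V. Conclusions

Both performance guarantees of the GSL algorithm follow from bounded likelihoods and a nondegenerate covariance. Subtracting a moving average from the log-belief ratios produces a filter whose bounds do not depend on the window length or on the adaptation parameter. Once this is known, one contraction inequality gives the convergence rate and the limiting MSD together.

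## Appendix A: Proof of Lemma 1

Let $w_t\triangleq\delta(1-\delta)^t$ for $t\ge0$, and set $w_t=0$ and $W_t=0$ for $t<0$. The means cancel in (6), so (4) gives the representation with

$$
C_t=W_t-\frac1M\sum_{s=1}^MW_{t-s}.
$$

In particular, $C_0=\delta I$. The columns of $A_\star^t$ are probability vectors, so $\|W_t\|\le\sqrt Nw_t$. Since $\sum_tw_t=1$, we get $\sum_t\|C_t\|\le2\sqrt N$.

The weights decrease for $t\ge0$, so $(t+1)w_t\le w_0+\dots+w_t\le1$. For $1\le s\le M$ this gives

$$
(t+1)w_{t-s}=(t-s+1)w_{t-s}+sw_{t-s}\le1+Mw_{t-s}.
$$

The average of the right-hand side over $s$ is at most $2$. Hence $(t+1)\|C_t\|\le3\sqrt N$. Multiplying by $\|C_t\|$ and summing over $t$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

*Proof of (14).* Let $i=n+k$ with $k\ge1$. In $\Delta_{i-1}=\sum_tC_t\xi_{i-1-t}$, the terms with $t\ge k-1$ are known at time $n$. The other terms are centered and independent of that past. Thus $\mathbb E_n\Delta_{i-1}\Delta_{i-1}^{\mathsf T}\succeq\sum_{t<k-1}C_t\mathcal RC_t^{\mathsf T}$. Since $\mathcal R\preceq\beta^2I$, we obtain

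$$
\mathbb E_nH_{n+k}\succeq\Big(\nu-\beta^2\sum_{t\ge k-1}\|C_t\|^2\Big)I. \tag{20}
$$

Now sum over $k=1,\dots,T$. Each index $t$ occurs at most $t+1$ times, so by (12) the total loss is at most $6N\beta^2=K$.

*Proof of (15) and (16).* We use the usual variance computation for quadratic forms. If $P\subset\mathbb Z^2$ is finite and contains at most $D$ pairs of the form $(p,p)$, then

$$
\Big\|\sum_{(p,q)\in P}\xi_p\xi_q^{\mathsf T}\Big\|_{L^2}\le\beta^2\big(D+\sqrt{2|P|}\big). \tag{21}
$$

Indeed, the diagonal pairs contribute at most $\beta^2D$. For two off-diagonal pairs, $\mathbb E\langle\xi_p\xi_q^{\mathsf T},\xi_{p'}\xi_{q'}^{\mathsf T}\rangle$ vanishes unless $\{p,q\}=\{p',q'\}$, because otherwise some index occurs exactly once. The off-diagonal sum therefore has second moment at most $2|P|\beta^4$.

By (12),

$$
\sum_i\Delta_{i-1}\bar\xi_i^{\mathsf T}=\frac1M\sum_{t\ge0}C_t\sum_i\sum_{s=1}^M\xi_{i-1-t}\,\xi_{i-s}^{\mathsf T}.
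$$

For each $t$, the inner double sum runs over $TM$ distinct pairs, of which at most $T$ are diagonal. Using (21) and $\sqrt{2TM}\le T+M$, we find

$$
\Big\|\sum_i\Delta_{i-1}\bar\xi_i^{\mathsf T}\Big\|_{L^2}\le2\sqrt N\beta^2\,\frac{T+\sqrt{2TM}}M\le4\sqrt N\beta^2\Big(1+\frac TM\Big). \tag{22}
$$

The remaining terms $\Delta_{i-1}\xi_i^{\mathsf T}$ in $G_i/\sigma$ are martingale differences bounded by $2\sqrt N\beta^2$. Their sum vanishes under $\mathbb E_n$, so (22) and Jensen's inequality give (15). The same sum has $L^2$ norm at most $2\sqrt N\beta^2\sqrt T$, and adding this to (22) gives (16). ∎

## Appendix C: Proof of Theorem 1

Write $e_i\triangleq\|\widetilde A_i\|_{L^2}$. Fix $n\ge0$ and a block length $T\ge1$, and set

$$
\eta\triangleq\mu T,\qquad r\triangleq\mu\sigma\big(\sqrt T+T/M\big),\qquad d\triangleq\max_{0\le t\le T}\|\widetilde A_{n+t}-\widetilde A_n\|_{L^2}.
$$

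*One block.* Suppose that $K\eta\le1/2$. Summing (9) gives

$$
\widetilde A_{n+t}-\widetilde A_n=-\mu\sum_{i=n+1}^{n+t}\Big[H_i\widetilde A_n+H_i(\widetilde A_{i-1}-\widetilde A_n)+G_i\Big]. \tag{23}
$$

By (13) and (16), we have $d\le K\eta(e_n+d)+Kr$. Therefore

$$
d\le2K(\eta e_n+r). \tag{24}
$$

Next, $e_{n+T}^2\le e_n^2+2\,\mathbb E\langle\widetilde A_n,\widetilde A_{n+T}-\widetilde A_n\rangle+d^2$. Insert (23). Because $\widetilde A_n$ is known at time $n$, the three terms in the bracket are controlled by (14), (13), and (15), respectively:

$$
e_{n+T}^2\le(1-2\eta\nu+2K\mu)e_n^2+2K\eta e_nd+2K\eta e_n\,\sigma\Big(\frac1T+\frac1M\Big)+d^2.
$$

Apply $2xy\le x^2+y^2$ with $x=K\eta e_n$ to the two middle terms, and then use (24):

$$
e_{n+T}^2\le(1-2\eta\nu+2K\mu+18K^2\eta^2)e_n^2+16K^2r^2+2\sigma^2(T^{-2}+M^{-2}). \tag{25}
$$

*Choice of the block length.* Let $\eta_0\triangleq\epsilon/(40K^2)$ and $T\triangleq\lceil\eta_0/\mu\rceil$. Since $\mu\le\eta_0^3$ and $\epsilon\le K$, we have $\eta_0\le\eta\le2\eta_0$, $K\eta\le1/20$, and $\mu\le\eta^3$. Consequently,

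$$
2K\mu+18K^2\eta^2\le20K^2\eta^2\le\epsilon\eta,\qquad T^{-2}=\frac{\mu^2}{\eta^2}\le\mu\eta,\qquad r^2\le2\sigma^2(\mu\eta+M^{-2}).
$$

Inequality (25) becomes

$$
e_{n+T}^2\le\rho\,e_n^2+34K^2\sigma^2(\mu\eta+M^{-2}),\qquad\rho\triangleq1-\eta(2\nu-\epsilon).
$$

*Iteration.* By (13), we have $\rho\ge1/2$ and $1-\rho\ge\eta\tau\sigma^2$. By Bernoulli's inequality, $\rho\le\alpha^T$. Summing the geometric series gives

$$
e_{kT}^2\le\alpha^{kT}e_0^2+\frac{34K^2}\tau\Big(\mu+\frac1{\eta M^2}\Big).
$$

For $kT\le i<(k+1)T$, inequality (24) gives $e_i\le2e_{kT}+2Kr$, and hence $e_i^2\le8e_{kT}^2+8K^2r^2$. Moreover, $\alpha^{kT}\le2\alpha^i$ and $r^2\le2\big(\mu+1/(\eta M^2)\big)$. Since $1/\eta\le40K^2/\epsilon$, the bound (17) follows. ∎

## Appendix D: Proof of Theorem 2

From (3) and (8),

$$
\widehat{\mathcal L}_i-\mathcal L_\star=\bar\xi_{i+1}+\frac{1-\delta}\delta\,\widetilde A_i^{\mathsf T}\bar\Lambda_i.
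$$

Since $\|\bar\Lambda_i\|\le\sqrt N\beta$, we get

$$
\mathbb E\|\widehat{\mathcal L}_i-\mathcal L_\star\|^2\le\frac{\operatorname{Tr}\mathcal R}M+\frac K{\delta^2}e_i^2+\frac2\delta\big(|\chi_1|+|\chi_2|\big), \tag{26}
$$

where

$$
\chi_1\triangleq\mathbb E\big\langle\widetilde A_i,(\bar\Lambda_i-\mathbb E\Lambda_i)\bar\xi_{i+1}^{\mathsf T}\big\rangle,\qquad\chi_2\triangleq\mathbb E\big\langle\widetilde A_i,(\mathbb E\Lambda_i)\bar\xi_{i+1}^{\mathsf T}\big\rangle.
$$

The second argument in $\chi_1$ equals $M^{-2}\sum_tW_t\sum_{s,u=1}^M\xi_{i-s-t}\,\xi_{i+1-u}^{\mathsf T}$. Applying (21) with $|P|=M^2$ and $D=M$ shows that $|\chi_1|\le Ke_i/M$.

The second argument in $\chi_2$ has $L^2$ norm at most $K/\sqrt M$. If $K\mu M>1/2$, this gives $|\chi_2|\le c\sqrt\mu\,e_i$. Otherwise, we use $\mathbb E_{i-M}\bar\xi_{i+1}=0$ to replace $\widetilde A_i$ by $\widetilde A_i-\widetilde A_{i-M}$ in $\chi_2$. Inequality (24), with $n=i-M$ and $T=M$, then yields

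$$
|\chi_2|\le\frac{2K^2}{\sqrt M}\big(\mu Me_{i-M}+2\mu\sqrt M\big)\le c\big(\sqrt\mu\,e_{i-M}+\mu\big).
$$

In both cases, $|\chi_1|+|\chi_2|\le c(e_i^2+e_{i-M}^2+\mu+M^{-2})$. Substituting this into (26), and using (17) and $\epsilon\le K$, proves (19). ∎

## Appendix E: Larger Step-Sizes Under Separation

This appendix is not needed for Theorems 1 and 2. Let $n=i-M-2$, and grant [1, Assumption 3]: given the observations up to time $n$, the error $\widetilde A_{i-1}$ is independent of $\Lambda_{i-1},\dots,\Lambda_{i-M-1}$. These matrices determine $H_i$ and $\Delta_{i-1}\bar\xi_i^{\mathsf T}$. By (20) and (12),

$$
\mathbb E_nH_i\succeq\Big(\nu-\frac KM\Big)I,\qquad\big\|\mathbb E_n\Delta_{i-1}\bar\xi_i^{\mathsf T}\big\|=\frac1M\Big\|\sum_{t<M}C_t\mathcal R\Big\|\le\frac KM.
$$

Also, $\mathbb E_{i-1}\xi_i=0$ and $\|G_i\|\le K\sigma$. Square (9), take expectations, and use $2K\sigma e_{i-1}/M\le\epsilon e_{i-1}^2+K^2\sigma^2/(\epsilon M^2)$ to obtain

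$$
e_i^2\le\Big[1-\mu\Big(2\nu-\epsilon-\frac{2K}M\Big)+2K^2\mu^2\Big]e_{i-1}^2+\mu K^2\sigma^2\Big(2\mu+\frac1{\epsilon M^2}\Big).
$$

Choose $\epsilon$ as in (18), and let $\mu\le\nu/(8K^2)$ and $M\ge8K/\epsilon$. The last condition asks only for $M$ of order $\delta^{-3}$, so it covers the regime $M\gg\delta^{-4}$ of [1, Appendix B]. The bracket then has the form of $\alpha$ in (1) and lies in $(0,\,1-\mu\nu/2]$. Iterating and using (13) gives

$$
\limsup_{i\to\infty}e_i^2\le\frac{2K^2}\tau\Big(2\mu+\frac1{\epsilon M^2}\Big)=O(\mu)+O(1/\delta^3M^2).\qquad∎
$$
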